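# Optimal Risk Certificates from Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K$-fold cross-validation (CV) trains $K$ classifiers from $n$ examples and tests each one on the $m=n/K$ examples that it has not seen. Langford's cross validation problem (COLT 2005) asks for a classifier derived from these, with a small bound on its true error, assuming only independent samples. The known general bounds are of the order given by a single hold-out set of size $m$, and are therefore vacuous for leave-one-out CV. This paper determines the best possible bound in terms of two observable quantities: the CV error $a$ and the disagreement $b$ of the $K$ classifiers on unlabeled inputs. At confidence $1-\delta$, the optimal bound has order $(a+1/n)/\delta+\sqrt{b/(m\delta)}$ whenever this quantity is at most $1/(3m)$. Otherwise, for fixed $\delta$, no derived classifier admits a bound of better order than the hold-out bound. No stability or symmetry of the learner is assumed. We also find the exact leading constant when the CV error dominates, and the logarithmic cost of choosing $a$ and $b$ after seeing the data.

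## I. Introduction

### A. Context and Motivation

Cross-validation is used in place of a hold-out set because it tests on all $n$ examples while training on most of them. It is not clear what this buys when a guarantee is required. Every example tests one classifier and helps to train the others, so the $K$ test results may be strongly dependent.

Langford [1] posed the question as follows. Given only that the examples are independent and identically distributed (i.i.d.), derive from the $K$ classifiers a classifier $g$ with a small bound on its true error $R(g)$. We thus seek a data-dependent number $U$, called a *certificate*, such that

$$\Pr\big[R(g)>U\big]\le\delta \tag{1}$$

for every distribution and every learning algorithm.

Two extreme cases, both raised by Langford, show the difficulty. If the $K$ classifiers coincide, one hopes that CV is worth a test set of size $n$. On the other hand, let the labels be fair coins, and let the learner predict the parity of its training labels. With probability $1/2$, leave-one-out CV then reports no errors, although every classifier has true error $1/2$.

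In the second case the classifiers disagree with one another, and this can be measured without labels. We therefore ask for the smallest certificate that is justified by a given CV error and a given observed disagreement.

### B. State of the Art

Blum, Kalai and Langford [2] studied the classifier that predicts with a random one of the $K$ classifiers. They showed that CV estimates its error at least as well as a hold-out set of size $m$ would. The resulting certificates are never below order $1/m$.

Better bounds hold for *stable* learners [3]–[6]. For example, suppose that deleting one example changes a prediction with probability at most $\beta$, on average over training sets. Then the leave-one-out estimate has mean squared error $O(1/n+\beta)$ [3], [4]. However, $\beta$ must be known beforehand, and black-box tests have essentially no power to certify stability at the full sample size [7]. In particular, agreement on the sample at hand does not imply that $\beta$ is small. Kääriäinen [8] used unlabeled data to transfer a bound from one classifier to another, which leaves the hold-out term in place.

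For arbitrary learners, Nachum, Urbanke and Weinberger [9] and Du et al. [10] bound the worst-case mean squared error of CV. Du et al. also observe that, among many candidates, one may be lucky on the whole sample and win in every fold. They deduce that, for fixed $K$, large folds and small $\delta$, the usual intervals must be widened to hold-out width.

Conformal prediction gives assumption-free guarantees for prediction *sets* built by CV. Barber et al. [11] analyze the jackknife+, the jackknife-minmax and CV+ by counting over models trained without two points or two folds, after adding an extra test fold. Cohen et al. [12] use such an extra fold to bound the average loss of the union of the $K$ predicted sets, with a correction of order $1/K$. For classification, the minmax arguments control the inputs on which *all* classifiers err. This does not bound the error of any one classifier when they disagree.

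### C. Main Contributions

We determine the optimal certificate for all $K$ and $m$, all disagreement levels, and all CV errors up to $1/4$, within constant factors at any fixed $\delta\le1/10$. In the range where CV improves on the hold-out, the dependence on $\delta$ is also tight. The lower bounds cover every way of deriving a classifier from the CV run. We further obtain an exact asymptotic constant, and a fully data-dependent certificate whose worst-case failure probability we determine up to constants.

The upper bounds extend the leave-two-folds-out argument of [11], [12] to examples on which *most* classifiers err. The lower bounds combine three devices: the lucky candidate of [10], selection by exponential clocks as in the Poisson matching lemma [13], and the parity trick of [1], a modular version of which appears in [14].

Sec. II states the problem and recalls the hold-out bound. Sec. III presents the results, Sec. IV works through examples, and Sec. V concludes. The proofs are in the appendices.

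## II. Background

Let $P$ be a distribution on $\mathcal X\times\{0,1\}$. A sequence of $n=Km$ i.i.d. examples is divided into consecutive folds $D_1,\dots,D_K$ of size $m\ge1$, where $K\ge2$. A *learner* $A$ is any measurable map from sequences of $n-m$ examples to classifiers, and it may depend on the order of its input. CV computes $h_k=A(D_{-k})$, where $D_{-k}$ is the sequence with fold $k$ removed.

A randomized classifier is a function $g:\mathcal X\to[0,1]$, with risk $R(g)=\mathbb E|g(X)-Y|$. The *average classifier* $\bar h=\frac1K\sum_k h_k$ has risk $\bar R=\frac1K\sum_kR(h_k)$. The *CV error* and the *observed disagreement* are

$$\hat R=\frac1n\sum_{k=1}^K\sum_{(x,y)\in D_k}\mathbb 1\{h_k(x)\ne y\},\qquad \Delta=\frac1{K^2}\sum_{k,l=1}^KP_X\big(h_k\ne h_l\big). \tag{2}$$

Both depend on the sample.

The *transcript* of the run consists of the labeled folds, the functions $h_1,\dots,h_K$, and the input distribution $P_X$. A *rule* maps a transcript, possibly at random, to a pair $(g,U)$. It does not call the learner again. A rule is *$\delta$-valid* if (1) holds for all $P$ and $A$. The optimal certificate is

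$$U^*(a,b)=\inf\big\{t:\ \text{some $\delta$-valid rule has } U\le t \text{ whenever } \hat R\le a \text{ and } \Delta\le b\big\}. \tag{3}$$

We take $\mathcal X=\mathbb N$ in (3). The upper bounds hold on any input space.

Our baseline is the following form of the hold-out comparison of [2], proved in Appendix A. With $L=\ln(e/\delta)$, the inequality

$$\bar R\le\hat R+\sqrt{\frac{2\hat RL}{m}}+\frac{2L}{m} \tag{4}$$

holds with probability at least $1-\delta$.

## III. Optimal Cross-Validation Certificates

Define

$$s_\delta(a,b)=\frac{a+1/n}{\delta}+\sqrt{\frac{b}{m\delta}}. \tag{5}$$

Given targets $a$ and $b$, the proposed rule outputs $\bar h$. If $s_\delta(a,b)>1/(3m)$, it reports the bound (4). Otherwise, it reports $3s_\delta(a,b)$ when $\hat R\le a$ and $\Delta\le b$, and it reports $1$ when either check fails.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $K\ge2$, $m\ge1$, $0<\delta\le1/10$, $0\le a\le1/4$ and $b\ge0$, and write $s=s_\delta(a,b)$.*

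*(i) If $s\le1/(3m)$, then*

$$a+cs\ \le\ U^*(a,b)\ \le\ 3s. \tag{6}$$

*(ii) If $s>1/(3m)$, then*

$$c\Big(\sqrt{\frac am}+\frac1m\Big)\ \le\ U^*(a,b)-a\ \le\ \sqrt{\frac{2aL}{m}}+\frac{2L}{m}. \tag{7}$$

*The proposed rule is $\delta$-valid and attains both upper bounds.*

For fixed $\delta$, the two cases combine into

$$U^*(a,b)-a\ \asymp\ \frac1n+\min\Big\{a,\sqrt{\frac am}\Big\}+\min\Big\{\sqrt{\frac bm},\frac1m\Big\}. \tag{8}$$

CV therefore improves on the order of the hold-out bound exactly when $K\to\infty$, $ma\to0$ and $mb\to0$. The gain can be as large as a factor of order $K$.

In case (i), neither randomized prediction nor exact knowledge of $P_X$ is needed. Appendix B shows that the majority vote can be certified at level $4s$, and that $O(n)$ unlabeled inputs suffice.

When the CV error is the dominant term, the constant can be found exactly.

**Theorem 2.** *Fix $0<\delta\le1/10$. Along any sequence of parameters with $na\to\infty$, $ma\to0$ and $b=o(ma^2)$,*

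$$U^*(a,b)=(1+o(1))\,\frac a\delta. \tag{9}$$

So far the targets $a$ and $b$ have been fixed in advance. One may prefer to insert the observed values in (5). For $\gamma\in[1/K,1]$, consider the *adaptive rule* that outputs $\bar h$ and reports $s_\gamma(\hat R,\Delta)$ if this is at most $1/m$, and $1$ otherwise. Let $\delta^*(\gamma)$ be the supremum of its failure probability over all $P$ and $A$.

**Theorem 3.** *For all $\gamma\in[1/K,1]$,*

$$\delta^*(\gamma)\le16\,\gamma\log_2(2\gamma K). \tag{10}$$

*If also $\gamma\ge4000/K$, then $\delta^*(\gamma)\ge c\min\{1,\gamma\log_2(2\gamma K)\}$ for a universal constant $c>0$.*

The observed values may thus be used once $\delta$ is divided by $16\log_2(2K)$. For the average classifier, a logarithmic loss cannot be avoided.

## IV. Examples

### A. Between Langford's Two Extremes

Suppose that the classifiers coincide and make no CV errors. If $K\ge3/\delta$, Theorem 1 gives $U^*(0,0)\asymp1/(n\delta)$. In this case CV does attain the $1/n$ rate of a test set of size $n$. The price is a factor $1/\delta$ in place of $\ln(1/\delta)$.

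In the parity example, a run without errors has $\Delta$ close to $1/2$. Case (ii) applies, and the rule makes no false claim.

Between these extremes, a run without errors certifies a risk of order $1/n+\min\{\sqrt{b/m},1/m\}$ for fixed $\delta$. The full gain persists up to $b\asymp m/n^2$, and it has disappeared at $b\asymp1/m$.

### B. Leave-One-Out

For $m=1$, the bound (4) exceeds $1$. Since $U^*\le1$, Theorem 1 gives

$$U^*(a,b)\asymp\min\Big\{1,\ \frac{a+1/n}{\delta}+\sqrt{\frac b\delta}\Big\}, \tag{11}$$

with universal constants for all $\delta\le1/10$.

By comparison, the classical bound [3], [4] is $a+O\big(\sqrt{(1/n+\beta)/\delta}\big)$ when the expected stability $\beta$ is known. By (11), the observed disagreement can take the place of $\beta$, provided that the CV error is multiplied by a factor of order $1/\delta$. By Theorem 2, this factor is necessary even when the observed disagreement is zero.

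For instance, consider the $\kappa$-nearest-neighbor learner with distance ties broken by position. At any input, at most $\kappa$ deletions can change the prediction, so $\Delta\le2\kappa/n$. The rule then certifies a risk of $O(a+\sqrt{\kappa/n})$ at fixed $\delta$, without being told which learner was used.

## V. Conclusion

We have answered the cross validation problem in the form (3), by finding the optimal certificate for a given CV error and observed disagreement. Without any assumption on the learner, CV can improve on the hold-out by a factor of order $K$, but only when errors and disagreements are rare on the scale of one fold.

Three refinements are not addressed. In case (ii), our bounds differ by a factor of order up to $\ln(1/\delta)$ as $\delta\to0$. The quantity (3) is a worst case over transcripts with given $a$ and $b$, so particular transcripts may support smaller certificates. Finally, the lower bound of Theorem 3 concerns only the average classifier, whereas those of Theorems 1 and 2 concern all derived classifiers.

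# Supplementary Material

We use the Chernoff bound in the form $\Pr[W\le\mathbb EW-x]\le\exp(-x^2/(2\mathbb EW))$ for binomial $W$ and $x\ge0$.

## Appendix A. Proof of the Hold-Out Bound

Let $\phi(x,y)=(y-x)_+^2/(2y)$, with $\phi(x,0)=0$. This function is jointly convex on $[0,1]^2$, being the perspective of $(1-x)_+^2/2$.

Let $\hat R_k$ be the error rate of $h_k$ on $D_k$. Given $D_{-k}$, the variable $m\hat R_k$ is binomial with mean $mR(h_k)$. Hence $\Pr[m\phi(\hat R_k,R(h_k))\ge t]\le e^{-t}$ for $t>0$. It follows that

$$\Pr\big[m\phi(\hat R,\bar R)\ge t+1\big]\le\mathbb E\big(m\phi(\hat R,\bar R)-t\big)_+\le\frac1K\sum_k\mathbb E\big(m\phi(\hat R_k,R(h_k))-t\big)_+\le e^{-t},$$

by Markov's inequality, convexity, and integration of the tail. Take $t=\ln(1/\delta)$. Outside an event of probability at most $\delta$, we have $(\bar R-\hat R)_+^2\le2\bar RL/m$. Solving this quadratic inequality gives (4). ∎

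## Appendix B. Proof of the Upper Bounds in Theorem 1

The upper bound in (7) follows from (4). We turn to (6).

For an example $z=(x,y)$, let $\eta(z)$ be the fraction of the $K$ classifiers that misclassify it. With $Z\sim P$ a fresh example,

$$\bar R=\mathbb E_Z[\eta],\qquad\Delta=2\,\mathbb E_Z[\eta(1-\eta)].$$

For $\tau\ge0$, define

$$\omega_\tau=P\{z:\eta(z)\ge1-\tau\}.$$

This is the mass of the examples that at most $\tau K$ classifiers get right. The next lemma is proved in Appendix C.

**Lemma 1.** *For all $a,\tau\ge0$ and $0<r\le1$,*

$$\Pr\big[\hat R\le a,\ \omega_\tau\ge r\big]\le\frac{1+na+\tau K}{(K+1)\big(1-(1-r)^m\big)}. \tag{12}$$

Let $\tau>0$. Wherever $1-\eta>\tau$, we have $\eta\le\eta(1-\eta)/\tau$. Therefore

$$\bar R\le\omega_\tau+\mathbb E_Z\min\Big\{1,\frac{\eta(1-\eta)}\tau\Big\}\le\omega_\tau+\frac{\Delta}{2\tau}. \tag{13}$$

Fix $0<\rho\le1/m$ and set $\tau=b/\rho$. If $\Delta\le b$ and $\bar R\ge\rho$, then $\omega_\tau\ge\rho/2$. For $b>0$ this follows from (13). For $b=0$ it holds because $\eta\in\{0,1\}$ almost surely, so that $\omega_0=\bar R$.

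Since $m\rho\le1$, we have $1-(1-\rho/2)^m\ge1-e^{-m\rho/2}\ge3m\rho/8$. Lemma 1 now gives

$$\Pr\big[\hat R\le a,\ \Delta\le b,\ \bar R\ge\rho\big]\le\frac83\Big(\frac{a+1/n}{\rho}+\frac{b}{m\rho^2}\Big). \tag{14}$$

Write $s=s_1+s_2$ for the two terms of (5), and take $\rho=3s\le1/m$. The right side of (14) equals

$$\frac{8\delta}{3}\Big(\frac{s_1}{3s}+\frac{s_2^2}{9s^2}\Big)\le\frac{8\delta}9.$$

The proposed rule is therefore $\delta$-valid. ∎

*Majority vote.* The majority vote errs only where $\eta\ge1/2$, and there $1\le\eta+2\eta(1-\eta)$. Its risk is thus at most $\bar R+\Delta$. In case (i) we have $b\le m\delta s^2\le s$, which gives the certificate $4s$.

*Finitely many unlabeled inputs.* The quantity $\eta(1-\eta)$ depends only on the input. Let $\hat\Delta$ be twice its average over $n'$ independent unlabeled inputs. For $b>0$, take $\tau=2b/\rho$ and $\psi=\min\{1,\eta(1-\eta)/\tau\}$. For $b=0$, take $\tau=0$ and $\psi=\mathbb 1\{0<\eta<1\}$. In both cases $\bar R\le\omega_\tau+\mathbb E_Z\psi$.

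If $\hat\Delta\le b$, the empirical mean of $\psi$ is at most $\rho/4$. When $\mathbb E_Z\psi>\rho/2$, this has probability at most $e^{-n'\rho/16}$, by the Chernoff bound for variables in $[0,1]$. So (14) holds with $\hat\Delta$ in place of $\Delta$, if on the right we double $b$ and add $e^{-n'\rho/16}$. For $\rho\ge3/(n\delta)$, some $n'=O(n)$ makes the added term at most $\delta/2$.

## Appendix C. Proof of Lemma 1

Draw one more independent fold $D_{K+1}$. For distinct $j,k\in\{1,\dots,K+1\}$, let $h_{jk}=h_{kj}$ be the output of $A$ on the remaining $K-1$ folds, taken in increasing order.

Let *run $j$* be CV applied to the $K$ folds other than $D_j$. It tests $h_{jk}$ on $D_k$ for each $k\ne j$. Run $j$ has the same distribution as the actual run, and it is independent of $D_j$.

Let $J$ be the set of indices $j$ for which both of the following hold:

1. Run $j$ has $\hat R\le a$ and $\omega_\tau\ge r$.
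2. The fold $D_j$ contains an example $z_j$ that is classified correctly by at most $\tau K$ of the classifiers $h_{jk}$, $k\neq j$.

Let $p$ be the left side of (12). Given run $j$, the second condition holds with probability $1-(1-\omega_\tau)^m$. Hence

$$\mathbb E|J|\ge(K+1)\,p\,\big(1-(1-r)^m\big). \tag{15}$$

We next bound $|J|$ for every realization. Fix one example $z_j$ for each $j\in J$, and consider an ordered pair $(j,k)$ of distinct elements of $J$.

- Suppose that $h_{jk}$ misclassifies $z_j$. Run $k$ tests this same classifier on $D_j$, so this is one of its at most $na$ CV errors. For each $k$, there are at most $na$ such indices $j$.
- Suppose that $h_{jk}$ classifies $z_j$ correctly. For each $j$, there are at most $\tau K$ such indices $k$, by the choice of $z_j$.

It follows that $|J|(|J|-1)\le|J|(na+\tau K)$, and so $|J|\le1+na+\tau K$. Together with (15), this proves (12). ∎

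The proof also covers learners that use a fresh random seed in each call: attach one seed to each unordered pair $\{j,k\}$.

## Appendix D. Proof of the Lower Bounds in Theorem 1

### 1) Learners with advice

Inputs are uniform on $[N]=\{1,\dots,N\}$, and labels are $Y=\ell(X)$ for a uniformly random $\ell\in\{0,1\}^N$. Throughout this appendix, $o(1)$ refers to $N\to\infty$ with all other parameters fixed. The symbol $\oplus$ denotes addition modulo two.

Choose $0<\rho\le1/2$, $\Gamma\ge1$ and $S\subseteq\{0,1\}^m$. Let $B$ be the distribution of $m$ independent Bernoulli($\rho$) bits. Define a distribution $Q$ that favors $S$ by

$$Q(v)=\lambda(v)B(v),\qquad\lambda(v)=\frac{1+(\Gamma-1)\mathbb 1\{v\in S\}}{\zeta},\qquad\zeta=1+(\Gamma-1)B(S). \tag{16}$$

Suppose that the $n$ sample inputs are distinct, and let $O\subseteq[N]$ be the set of all other inputs. For $u\in\{0,1\}^N$, let $u_k\in\{0,1\}^m$ list the values of $u$ on the inputs of fold $k$. Let $\nu$ be the distribution of $u$ under which $u_1,\dots,u_K$ are i.i.d. with distribution $Q$ and, independently, the bits on $O$ are i.i.d. Bernoulli($\rho$).

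An *advised learner* is a deterministic learner that also receives $\ell$ and $u$. In the *advised experiment*, we draw $\ell$, draw the inputs conditioned on being distinct, and draw $u\sim\nu$ independently of $\ell$. We then run CV, giving the same pair $(\ell,u)$ to all $K$ calls.

The advice depends on the test folds, so it is not available to an ordinary learner. The next lemma, proved in Appendix E, shows that it can be imitated at a cost of a factor $\Gamma$, whatever the value of $K$.

**Lemma 2.** *For every advised learner, a $\delta$-valid rule has $R(g)>U$ with probability at most $\Gamma\delta+o(1)$ in the advised experiment.*

Let $T$ be the total number of ones in $K$ independent draws from $Q$. We claim that

$$\Pr[T\le na]>\Gamma\delta\quad\Longrightarrow\quad U^*(a,b)\ge\rho\ \text{ for all }b\ge0. \tag{17}$$

To see this, let the advised learner output $h=\ell\oplus u$. Then $\Delta=0$ and $n\hat R=T$. The function $h$ is uniform and independent of the inputs and of $u$. The transcript is determined by the inputs, $h$, and $u_1,\dots,u_K$.

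Given the transcript, the true labels on $O$ are therefore those of $h$, flipped independently with probability $\rho$. For any output $g$, the losses $|g(x)-\ell(x)|$ for $x\in O$ are conditionally independent. They lie in $[0,1]$ and have means at least $\rho$, since $\rho\le1/2$. By Chebyshev's inequality, for each fixed $t<\rho$ we have $R(g)>t$ with probability $1-o(1)$.

A rule that reports $U\le t$ whenever $\hat R\le a$ and $\Delta\le b$ thus fails with probability at least $\Pr[T\le na]-o(1)$. By Lemma 2, it is not $\delta$-valid. This proves (17).

### 2) The term $(a+1/n)/\delta$

In this step and the next, take $S=\{0\}$ and $\Gamma=1/(5\delta)$, and keep $m\rho\le1/2$. Let $p_0$ and $p_1$ be the probabilities of a nonzero vector under $B$ and $Q$, respectively. Then $p_0\le m\rho\le1/2$ and $\zeta\ge\max\{1,\Gamma/2\}$. It follows that

$$p_1=\frac{p_0}\zeta\le\min\{1/2,\ 10\delta m\rho\},\qquad\mathbb ET=\frac{n\rho}\zeta\le10\delta n\rho. \tag{18}$$

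Choose $\rho=\frac1{30}\min\{(a+1/n)/\delta,\,1/m\}$. By Markov's inequality,

$$\Pr[T>na]\le\frac{(na+1)/3}{\lfloor na\rfloor+1}\le\frac23.$$

Since $1/3>\Gamma\delta=1/5$, implication (17) gives

$$U^*(a,b)\ge\frac1{30}\min\Big\{\frac{a+1/n}\delta,\frac1m\Big\}. \tag{19}$$

### 3) The term $\sqrt{b/(m\delta)}$

Assume that $b>0$, and choose $\rho=\frac1{15}\min\{\sqrt{b/(m\delta)},\,1/m\}$. We construct two experiments that produce the same transcripts, in which a small minority of the classifiers differs from the rest. The minority is right in the first experiment and wrong in the second.

Each experiment specifies functions $h$ and $u$, and declares some folds to be *marked*.

- *Experiment 1* is the advised experiment, with $h=\ell\oplus u$. Fold $k$ is marked if $u_k\ne0$.
- *Experiment 2* has $h=\ell$. The functions $u$ and $u'$ have i.i.d. Bernoulli($\rho$) and Bernoulli($\rho'$) bits. They are drawn independently of each other, of $\ell$, and of the inputs. Fold $k$ is marked if $u_k=0$ and $u'_k\ne0$. We again condition on distinct inputs.

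Here $\rho'$ solves $(1-p_0)\big(1-(1-\rho')^m\big)=p_1$. A solution exists because $p_1\le1/2\le1-p_0$. In both experiments, the marks are then i.i.d. Bernoulli($p_1$).

In both experiments, the learner takes $h\oplus u$ if an odd number of its training folds are marked, and it takes $h$ otherwise. It then overwrites this function on its training inputs with their labels.

In Experiment 2, this is an ordinary learner for each fixed $(\ell,u,u')$. A $\delta$-valid rule thus fails with probability at most $\delta+o(1)$. Adding the bound of Lemma 2 for Experiment 1, the two failure probabilities sum to at most

$$\Gamma\delta+\delta+o(1)\le0.3+o(1). \tag{20}$$

Let $M$ be the number of marked folds, and suppose that $M$ is even. Then $h_k$ is built from $h\oplus u$ exactly when fold $k$ is marked. In each experiment and for either value of the mark, the function used is either $\ell$, or $\ell\oplus u$ with $u_k=0$. Hence every $h_k$ is correct on all $n$ sample points, and $\hat R=0$.

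For even $M$, the transcript is therefore the same function, in both experiments, of

$$\Omega=\big(\text{inputs},\ \text{their labels},\ \text{marks},\ h|_O,\ u|_O\big).$$

This tuple has the same distribution in both experiments. Indeed, given the inputs, its other four components are independent. The labels and $h|_O$ are uniform, the marks are i.i.d. Bernoulli($p_1$), and $u|_O$ is i.i.d. Bernoulli($\rho$).

Couple the experiments so that $\Omega$ and the randomness of the rule coincide. For even $M$, the rule then returns the same pair $(g,U)$ in both.

Let $w=|\{x\in O:u(x)=1\}|/N$, which tends to $\rho$ in probability. For even $M$ we have $\Delta\le2wM/K$. By independence and (18),

$$\mathbb E[2wM/K]\le2\rho p_1\le20\delta m\rho^2\le b/10.$$

Also, $M$ is even with probability $\frac12\big(1+(1-2p_1)^K\big)\ge\frac12$. So with probability at least $0.4$, the two transcripts coincide and satisfy $\hat R=0$ and $\Delta\le b$.

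At each $x\in O$ with $u(x)=1$, the two experiments have opposite true labels. The two risks of $g$ therefore sum to at least $w$. If the rule reports $U\le t<\rho/2$ on these transcripts, it fails in at least one experiment with probability at least $0.4-o(1)$. This contradicts (20), and so

$$U^*(a,b)\ge\frac\rho2=\frac1{30}\min\Big\{\sqrt{\frac b{m\delta}},\frac1m\Big\}. \tag{21}$$

### 4) The term $\min\{a,\sqrt{a/m}\}$

Assume that $a>0$. Set $t=\min\{ma,\sqrt{ma}\}$ and $\rho=a+t/(1000m)$, so that $\rho\le2a\le1/2$. We verify the hypothesis of (17) in two cases.

*Case $Kt^2<8192\,ma$.* Take $\Gamma=1$, so that $T\sim\mathrm{Bin}(n,\rho)$. The Kullback–Leibler divergence of this distribution from $\mathrm{Bin}(n,a)$ is at most

$$\frac{n(\rho-a)^2}{a(1-a)}\le\frac43\cdot\frac{Kt^2}{10^6\,ma}<0.011.$$

By Pinsker's inequality, the total variation distance is below $0.08$.

Greenberg and Mohri [15] show that $\Pr[\mathrm{Bin}(n,q)\ge nq]>1/4$ whenever $q>1/n$. With $q=1-a$, this gives $\Pr[\mathrm{Bin}(n,a)\le na]>1/4$. Hence $\Pr[T\le na]>0.17>\delta$.

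*Case $Kt^2\ge8192\,ma$.* Take $\Gamma=2$, and let $S$ consist of the vectors with at most $m\rho$ ones. Let $W\sim\mathrm{Bin}(m,\rho)$. Its variance $\sigma^2$ lies in $[ma/2,2ma]$, and its fourth central moment is at most $\sigma^2+3\sigma^4$. By Hölder's inequality,

$$\mathbb E|W-m\rho|\ge\frac{\sigma^3}{\sqrt{\sigma^2+3\sigma^4}}\ge\frac{\min\{\sigma^2,\sigma\}}2\ge\frac t4.$$

The number of ones in one draw from $Q$ therefore has mean

$$m\rho-\frac{\mathbb E(m\rho-W)_+}{\zeta}\le m\rho-\frac t{16}\le ma-\frac t{32},$$

where we used $\zeta\le2$ and $\mathbb E(m\rho-W)_+=\frac12\mathbb E|W-m\rho|$. Since $Q\le2B$, its variance is at most $2\sigma^2\le4ma$. Chebyshev's inequality gives

$$\Pr[T>na]\le\frac{4Kma}{(Kt/32)^2}\le\frac12.$$

Hence $\Pr[T\le na]\ge1/2>2\delta$.

In both cases, (17) yields

$$U^*(a,b)-a\ge\frac1{1000}\min\Big\{a,\sqrt{\frac am}\Big\}. \tag{22}$$

### 5) Combining the terms

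Let $s'=\min\{s,1/m\}$. By (19) and (21), we have $U^*\ge s'/60$.

If $a\le s'/120$, this gives $U^*-a\ge s'/120$. Otherwise, $\min\{a,\sqrt{a/m}\}\ge s'/120$ because $s'\le1/m$, and (22) applies. In either case,

$$U^*(a,b)-a\ge s'/120000. \tag{23}$$

In case (i) we have $s'=s$, which proves (6). In case (ii) we have $s'\ge1/(3m)$. Since $\sqrt{a/m}\le\min\{a,\sqrt{a/m}\}+1/m$, the bounds (22) and (23) together prove (7). ∎

## Appendix E. Proof of Lemma 2

Let $\mu$ be the distribution of $N$ independent Bernoulli($\rho$) bits. Let $\xi_u$, for $u\in\{0,1\}^N$, be independent standard exponential variables.

For fixed $(\ell,\xi)$, define an ordinary learner as follows. It divides its training sequence into $K-1$ blocks of length $m$, and it selects the $u$ that maximizes

$$\frac{\mu(u)}{\xi_u}\prod_{\text{blocks } l}\lambda(u_l),$$

breaking ties in a fixed order. It then calls the advised learner with $(\ell,u)$.

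The rule fails with probability at most $\delta$ for every $(\ell,\xi)$, and hence also on average over them.

Condition on $\ell$ and on distinct inputs. Since $\nu(u)=\mu(u)\prod_{l=1}^K\lambda(u_l)$, call $k$ maximizes $\nu(u)/(\lambda(u_k)\xi_u)$. Any two values of $\lambda$ have ratio at most $\Gamma$. For each $u$, we therefore have

$$\begin{aligned}
\Pr[\text{all $K$ calls select }u]&\ge\Pr\Big[\xi_v>\Gamma\,\frac{\nu(v)}{\nu(u)}\,\xi_u\ \text{ for all }v\ne u\Big]\\
&=\mathbb E\exp\Big(-\Gamma\,\frac{1-\nu(u)}{\nu(u)}\,\xi_u\Big)\\
&=\frac{\nu(u)}{\nu(u)+\Gamma(1-\nu(u))}\ \ge\ \frac{\nu(u)}\Gamma.
\end{aligned}$$

The first equality follows by conditioning on $\xi_u$, and the last inequality uses $\Gamma\ge1$.

When all calls select $u$, the transcript and the data distribution are those of the advised experiment with advice $u$. Summing over $u$, and averaging over $\ell$ and the inputs, gives

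$$\delta\ge\frac1\Gamma\,\Pr[\text{the inputs are distinct}]\cdot\Pr\nolimits_{\text{advised}}\big[R(g)>U\big].$$

The inputs are distinct with probability $1-o(1)$, which proves the lemma. ∎

## Appendix F. Proof of Theorem 2

Fix $0<\varepsilon<1/2$. Limits are now taken along the sequence of parameters.

*Upper bound.* Set $\rho=(1+2\varepsilon)a/\delta$ and $\tau=\varepsilon ma$. By (13), the conditions $\Delta\le b$ and $\bar R\ge\rho$ imply

$$\omega_\tau\ge\rho-\frac b{2\varepsilon ma}=(1-o(1))\rho.$$

Since $m\rho\to0$ and $na\to\infty$, Lemma 1 gives

$$\Pr\big[\hat R\le a,\ \Delta\le b,\ \bar R\ge\rho\big]\le\frac{1+(1+\varepsilon)na}{(1-o(1))\,n\rho}\ \longrightarrow\ \frac{1+\varepsilon}{1+2\varepsilon}\,\delta<\delta.$$

Hence $U^*\le(1+2\varepsilon)a/\delta$ eventually.

*Lower bound.* In (16), take $S=\{0\}$, $\Gamma=(1-\varepsilon)/\delta$ and $\rho=(1-\varepsilon)\Gamma a$. Then $m\rho\to0$ and $\zeta\to\Gamma$. It follows that

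$$\mathbb ET=\frac{n\rho}{\zeta}=(1-\varepsilon+o(1))\,na,\qquad\operatorname{Var}T\le\frac{K\big(m\rho+(m\rho)^2\big)}\zeta=O(na).$$

By Chebyshev's inequality, $\Pr[T\le na]\to1>\Gamma\delta$. By (17), $U^*\ge(1-\varepsilon)^2a/\delta$ eventually. Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix G. Proof of Theorem 3

### 1) Upper bound

Write $\hat s=s_\gamma(\hat R,\Delta)$, and note that $\hat s\ge1/(\gamma n)$. Let $\rho_i=2^{-i}/m$ for $i=0,\dots,\lfloor\log_2(\gamma K)\rfloor$.

If the rule fails, then $\bar R>\hat s$ and $\hat s\in(\rho_i/2,\rho_i]$ for some $i$. In that case,

$$\hat R\le\gamma\rho_i-\frac1n,\qquad\Delta\le\gamma m\rho_i^2,\qquad\bar R\ge\frac{\rho_i}2.$$

By (14), this event has probability at most $\frac83(2\gamma+4\gamma)=16\gamma$. A union bound over $i$ gives (10).

### 2) Lower bound

We build a learner that has a separate chance to deceive the rule at each scale of risk.

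Let $\theta=\gamma/2000$ and $I=\lfloor\log_2(\theta K)\rfloor\ge1$. For each *level* $i=1,\dots,I$, define

$$\pi_i=2^{i-I-1},\qquad t_i=\theta K\pi_i,\qquad q_i=\Pr[\mathrm{Bin}(K,\pi_i)\le t_i],$$

and let $r_i$ solve $1-(1-r_i)^m=\pi_i$. Then $t_i\ge1$ and $\pi_i\le mr_i\le2\pi_i\le1$.

The Chernoff bound gives $q_i\le e^{-K\pi_i/8}\le e^{-1/(8\theta)}\le\theta$. The integer $d_i=\lfloor\theta/q_i\rfloor$ therefore satisfies $\theta/2\le d_iq_i\le\theta$.

Let $Y=0$. Let $X$ have independent binary coordinates, of which $d_i$ belong to level $i$ and are Bernoulli($r_i$). Each coordinate is a *candidate* classifier, and a candidate of level $i$ has risk $r_i$. List the candidates in increasing order of level.

Say that a fold *hits* a candidate if it contains an example that the candidate misclassifies. The learner returns the first candidate that is hit by at most $t_i$ of its training folds, where $i$ is the level of that candidate. If there is none, it returns the zero classifier.

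A candidate of level $i$ *qualifies* if it is hit by at most $t_i$ of all $K$ folds. It is a *near miss* if it is hit by exactly $\lfloor t_i\rfloor+1$ folds. By the ratio of consecutive binomial probabilities, it is a near miss with probability at most

$$q_i\,\frac{K\pi_i}{t_i(1-\pi_i)}\le\frac{2q_i}\theta. \tag{24}$$

Since the candidates are independent, at least one qualifies with probability at least $1-e^{-I\theta/2}$. Condition on the identity of the first one that does. Call it $h^*$, and let $i$ be its level.

The earlier candidates remain independent, each conditioned on not qualifying. By (24), the expected number of earlier near misses at any level $l$ is at most $2d_lq_l/(\theta(1-q_l))\le4$.

Every call of the learner finds $h^*$ acceptable. Thus $h_k\ne h^*$ is possible only if $h_k$ is an earlier near miss that is hit by fold $k$. The number $M$ of such folds has conditional expectation

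$$\mathbb EM\le\sum_{l\le i}4\big(\lfloor t_l\rfloor+1\big)\le8\sum_{l\le i}t_l\le16t_i. \tag{25}$$

Each CV error is an error of $h^*$ or of an earlier near miss. Given which folds hit which candidates, a fold that hits a candidate of level $l$ contains on average $mr_l/\pi_l\le2$ of its errors. Hence $\mathbb E[n\hat R]\le2(t_i+16t_i)=34t_i$.

By Markov's inequality, with conditional probability at least $1/2$ we have both $M\le64t_i$ and $n\hat R\le136t_i$. On this event,

$$\hat R+\frac1n\le137\,\theta r_i,\qquad\Delta\le\frac{2M}K\cdot2r_i\le256\,\theta mr_i^2,\qquad\bar R\ge\Big(1-\frac MK\Big)r_i\ge\frac{r_i}2.$$

The first bound uses $1\le t_i\le\theta nr_i$. The second uses the fact that every $h_k$ has risk at most $r_i$, so that any two disagree with probability at most $2r_i$. The third uses $M/K\le64\theta\pi_i\le1/2$.

Consequently,

$$s_\gamma(\hat R,\Delta)\le\Big(\frac{137}{2000}+\frac{16}{\sqrt{2000}}\Big)r_i<\frac{r_i}2\le\min\Big\{\bar R,\frac1m\Big\},$$

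and the adaptive rule fails. We conclude that

$$\delta^*(\gamma)\ge\tfrac12\big(1-e^{-I\theta/2}\big).$$

Finally, $I\ge\max\{1,\log_2(2\gamma K)-13\}\ge\frac1{14}\log_2(2\gamma K)$, which gives the stated lower bound. ∎
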